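\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\tsys}{\mathcal{S}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\refe}{\mathcal{R}}
\newcommand{\G}{\Box}
\newcommand{\F}{\Diamond}
\newcommand{\X}{\bigcirc}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\flash}{\mathsf{flash}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\mul}{\mathsf{mul}}
\newcommand{\rem}{\mathsf{rem}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\drv}{\mathit{driver}}
\newcommand{\store}{\mathit{store}}
\newcommand{\paid}{\mathit{paid}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\won}{\mathit{won}}
\newcommand{\lost}{\mathit{lost}}
\newcommand{\err}{\mathit{err}}
\newcommand{\ready}{\mathit{ready}}

\title{Provability of Hyperliveness with One Prophecy Variable and Fixed Lookahead Is Undecidable}
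\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Provability with One Prophecy Variable}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Game-based verification proves a $\forall^*\exists^*$ HyperLTL formula by giving a strategy for the existential quantifiers, which may consult prophecy variables and a finite lookahead. The existence of such a proof is decidable if no prophecy variables are allowed, and also if any number of $\omega$-regular prophecies is allowed. We show that it is undecidable whether \emph{one} prophecy variable suffices. This holds for every fixed lookahead, including none, and extends to every fixed positive number of variables. For LTL prophecies, the problem is undecidable already for generalized noninterference. For $\omega$-regular prophecies, it is undecidable for a fixed formula whose body consists of an invariant and one eventuality. In particular, the least number of prophecy variables in a proof is not computable. If the lookahead may grow with the system, then a single $\omega$-regular prophecy proves every true $\forall^*\exists^*$ formula. Lookahead $O(N\log N)$ is sufficient for this, and $\Omega(N)$ is sometimes necessary, where $N$ is the size of the B\"uchi automaton that guesses the existential traces.
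\end{abstract}

%===============================================================================
\section{Introduction}
%===============================================================================

Many requirements on a reactive system say that each of its behaviors is matched by another one. The logic HyperLTL~\cite{hyperltl} states such requirements with a $\forall^*\exists^*$ prefix of trace quantifiers. The standard example is \emph{generalized noninterference} (GNI),
\[
\forall\pi.\,\forall\pi'.\,\exists\pi''.\ \G(h_\pi=h_{\pi''})\wedge\G(o_{\pi'}=o_{\pi''}),
\]
by which every history of the public outputs $o$ is compatible with every history of the secret input $h$.

Coenen, Finkbeiner, S\'anchez, and Tentrup~\cite{cfst} verify such formulas with a game. The $\forall$-player reveals the universal traces step by step, and the $\exists$-player extends the existential traces in response. A winning strategy proves the formula. Since the right response may depend on the future, the $\exists$-player can be given two kinds of help. A \emph{prophecy variable} tells her in each step whether an LTL formula holds on the rest of the universal traces, and a \emph{lookahead} shows her the next few steps. In~\cite{cfst}, the strategy can be synthesized, while the prophecy formulas are supplied by the user. Beutner and Finkbeiner~\cite{bf22} later showed that sufficiently many $\omega$-regular prophecies prove every true formula, and that they can be computed.

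Each prophecy variable doubles the number of moves of the $\forall$-player, so one would like to use few of them. The rule of~\cite{cfst} introduces one variable at a time. This suggests a basic question: \emph{can we tell whether a single application of the rule is enough?} The neighboring questions are decidable. With no variable, we have the strategy realizability problem, which is \textsc{2ExpTime}-complete~\cite{cfst}. With arbitrarily many $\omega$-regular prophecies, we have the model checking problem.

We show that the question for one variable is undecidable. More generally, fix a number $p\ge1$ of variables and a lookahead $k\ge0$. For LTL prophecies, it is undecidable whether a given system has a proof of GNI with these resources. For $\omega$-regular prophecies, the same holds for a fixed $\forall\exists$ formula with one eventuality. Every system in the reduction satisfies the formula and has a simple proof with $p+1$ variables. What cannot be decided is whether the last variable can be saved.

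The proof looks at all sequences of prophecy values at once. For a fixed strategy and a fixed input prefix, each sequence leads to a state of the system, and the numbers of sequences in the various states can serve as counters. These counters are unreliable in two ways. The $\exists$-player can decrease them at will. She can also bet on the next input, which replaces the counter vector by one of several vectors with the right mean. We design a counter program in which the product of two affine forms never increases against a suitable opponent. Once this product has stabilized, the program simulates a Minsky machine without error.

For $\omega$-regular prophecies, it is essential that the lookahead is fixed. Our second result is that one such prophecy proves every true $\forall^*\exists^*$ formula, if the lookahead may be slightly more than linear in the size of the underlying automaton.

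\paragraph{\bf Related Work.}
Prophecy variables go back to Abadi and Lamport~\cite{al}. The closest work on their number is~\cite{bf22}. For safety bodies, it bounds the size of a complete set of prophecies by the size of the product of the system and a deterministic automaton, and it gives systems with $n$ states that need $\Omega(\log n)$ prophecies. These are worst-case bounds, whereas we ask for the optimum on a given instance. Prophecies for longer quantifier prefixes are studied in~\cite{wz,bf25}. It is decidable whether some finite lookahead alone wins an $\omega$-regular game, see~\cite{kz}. The prophecies in our reduction inspect only boundedly many letters, so this question becomes undecidable if the lookahead has to be summarized in one bit per step.

Several ideas in our proofs come from elsewhere. A bounded number of helpful bits per step is the model of online computation with advice~\cite{efkr}. Games in which many runs are built on a common input appear in population control~\cite{bdgg} and in explorable automata~\cite{hk}. Guessing a budget that errors can only decrease is a technique for lossy counter machines~\cite{mayr}, and the encoding of counters by prime powers is Minsky's~\cite{minsky}. Monniaux~\cite{monniaux} uses a quadratic quantity to protect a simulation against convex combinations, which is similar in spirit to our product. Section~\ref{sec:lookahead} uses a one-sided version of Krieger's marker lemma~\cite{krieger}, and it follows~\cite{bf22} in selecting runs by their first visit to an accepting state.

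%===============================================================================
\section{Preliminaries}
%===============================================================================

Positions of words start at $0$. We write $x[t,\infty]$ for the suffix of $x$ from position $t$, and $x[t,t')$ for the factor at positions $t,\dots,t'-1$.

\paragraph{Systems and Formulas.}
As in~\cite{cfst}, a \emph{transition system} $\tsys$ is a finite Moore machine over input and output propositions. A trace records the inputs and outputs of every step. The outputs at time $t$ are determined by the inputs before time $t$. We consider HyperLTL formulas $\Phi=\forall^*\exists^*\varphi$, where the quantifiers range over the traces of $\tsys$ and the \emph{body} $\varphi$ is an LTL formula over propositions $a_\pi$ indexed by trace variables. An equation $o_\pi=o_{\pi'}$ between tuples of propositions abbreviates a conjunction of equivalences. We regard a tuple of universal traces as one word over a product alphabet $\Sigma$.

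\paragraph{Prophecies.}
A \emph{prophecy with $p$ variables} is a function $c\colon\Sigma^\omega\to\{0,1\}^p$. It \emph{annotates} position $t$ of a word $x$ with $c(x[t,\infty])$. The prophecy is \emph{regular} if each of its bits is the indicator of an $\omega$-regular language, and it is an \emph{LTL prophecy} if these languages are LTL-definable. It is \emph{bounded} if $c(x)$ depends only on a prefix of $x$ of fixed length. Bounded prophecies are LTL prophecies, and LTL prophecies are regular. We use that LTL cannot count~\cite{wolper}: for every LTL formula, finite word $u$, letter $a$, and infinite word $v$, the truth value on $ua^nv$ is the same for all large $n$.

\paragraph{Strategies and Proofs.}
A \emph{strategy with lookahead $k$} chooses the inputs of the existential traces at time $t$ as a function of the annotated positions $0,\dots,t+k$ of the universal traces. A \emph{$(p,k)$-proof} of $\Phi$ on $\tsys$ consists of a prophecy with $p$ variables and a strategy with lookahead $k$ whose outcome satisfies $\varphi$ for all universal traces. A proof is called bounded, LTL, or regular if its prophecy is.

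For LTL prophecies $\psi_1,\dots,\psi_p$, this is the rule of~\cite{cfst}, which adds fresh inputs $z_i$ and replaces the body by $\G\bigwedge_i(z_i\leftrightarrow\psi_i)\to\varphi$. Our timing is that of~\cite{bf22}. The strategies in~\cite{cfst} respond one step later, so our lookahead $k$ is their lookahead $k+1$. Remark~\ref{rem:moore} covers their lookahead $0$.

For a given regular prophecy and a given $k$, the game is $\omega$-regular. Hence its winner is decidable, and finite-state strategies suffice~\cite{bl}. By enumerating prophecies, we see that the existence of a bounded, LTL, or regular $(p,k)$-proof is in $\Sigma^0_1$.

%===============================================================================
\section{Model Checking with a Fixed Number of Prophecies}
\label{sec:fixed}
%===============================================================================

We reduce from the halting problem for deterministic two-counter Minsky machines started with both counters at zero, which is $\Sigma^0_1$-complete~\cite{minsky}. We assume that the start state differs from the unique halting state. The reduction uses the formulas
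\begin{align*}
\Phi_\G&=\forall\pi.\,\exists\pi'.\ \G(x_\pi=x_{\pi'}\wedge\neg\err_{\pi'}),\\
\Phi_\F&=\forall\pi.\,\exists\pi'.\ \G(x_\pi=x_{\pi'}\wedge\neg\err_{\pi'})\wedge\F\,\ready_{\pi'},
\end{align*}
where $\err$ and $\ready$ are outputs, and $x$ is a tuple of inputs whose length depends only on $p$ and $k$.

\begin{theorem}[Reduction from Halting]\label{thm:main}
Fix $p\ge1$ and $k\ge0$. From a Minsky machine $\mach$, one can compute a transition system on which the following hold.
\begin{enumerate}
\item Both $\Phi_\G$ and $\Phi_\F$ have a bounded $(p+1,k)$-proof.
\item If $\mach$ halts, then both have a bounded $(p,k)$-proof.
\item If $\mach$ does not halt, then $\Phi_\G$ has no LTL $(p,k)$-proof, and $\Phi_\F$ has no $(p,k)$-proof at all.
\end{enumerate}
\end{theorem}

We first turn $\mach$ into a counter program that tolerates averaging errors. We then implement the counters by prophecy values, and finally translate the construction to HyperLTL.

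%-------------------------------------------------------------------------------
\subsection{Counter Programs with Averaging Errors}
%-------------------------------------------------------------------------------

\subsubsection{The Register Graph.}
We encode $\mach$ as a finite graph whose edges carry \emph{instructions} on a positive integer $V$:
\begin{itemize}
\item $\mul(a,b)$ is enabled if $b$ divides $V$, and replaces $V$ by $Va/b$;
\item $\rem(b,r)$ is enabled if $V\equiv r\pmod b$, and leaves $V$ unchanged;
\item $\one$ is enabled if $V=1$, and leaves $V$ unchanged.
\end{itemize}
The counters of $\mach$ are the exponents of $2$ and $3$ in $V$, and the exponent of $5$ counts steps. The states of $\mach$ are nodes of the graph. For the counter with prime $b\in\{2,3\}$, an increment becomes $\mul(5b,1)$ and a decrement becomes $\mul(5,b)$. A successful zero test becomes a choice of $\rem(b,r)$ with $0<r<b$, followed by $\mul(5,1)$ from an intermediate node. The halting node has the loops $\mul(1,2)$, $\mul(1,3)$, $\mul(1,5)$, and an edge $\one$ to the start node. Every node has between one and four outgoing edges, and $a,b$ are coprime in every $\mul(a,b)$.

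\begin{lemma}\label{lem:register}
If $\mach$ halts, then the register graph has a periodic run from the start node with $V=1$. If the register graph has an infinite run on which $V$ is bounded, from any node and any value, then $\mach$ halts.
\end{lemma}
\begin{proof}
For the first claim, simulate $\mach$, divide $V$ down to $1$, and repeat. For the second, note that outside the halting node, the exponent of $5$ never falls and rises at least every second step. The loops at the halting node decrease $V$. A bounded infinite run therefore takes the edge $\one$ infinitely often. Between two consecutive uses of this edge, it contains a halting computation of $\mach$ from zero counters. \qed
\end{proof}

\subsubsection{The Program.}
The program $\prog$ is a finite graph of \emph{locations} whose edges carry \emph{operations} on a vector $n=(n_1,n_2,n_3)$. The operations $\inc_i$, $\dec_i$, and $\zero_i$ add $1$ to $n_i$, subtract $1$ from $n_i$, and set $n_i$ to $0$. The operation $\flash$ does nothing. We write $o(n)$ for the result of operation $o$. A run is \emph{exact} if all vectors lie in $\nat^3$ and $\zero_i$ is only applied when $n_i=0$.

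We describe pieces of $\prog$ by regular expressions, where a starred word is a simple cycle attached to one location. For $i\in\{1,2\}$, let
\[
T_i(b,r,a)=\zero_3\,(\dec_i^b\,\inc_3)^*\,\dec_i^r\ \zero_i\ \inc_i^r\,(\dec_3\,\inc_i^a)^*\,\zero_3 .
\]
An exact run through this piece changes $n_i$ from $bq+r$ to $aq+r$. We call its two cycles \emph{inner loops}. The \emph{source} of an inner loop is the counter that it decrements.

The \emph{main part} of $\prog$ is obtained from the register graph by replacing each edge with $\dec_1\,\inc_1\,\dec_2\,\inc_2$, followed by
\[
\begin{array}{ll}
T_1(b,0,a)\ T_2(a,0,b)\quad&\text{for }\mul(a,b),\\
T_1(b,r,b)&\text{for }\rem(b,r),\\
\dec_1\,\zero_1\,\inc_1&\text{for }\one.
\end{array}
\]
Thus, counter $1$ holds $V$, and counter $2$ is scaled inversely to $V$. The \emph{initial part}
\[
(\zero_1+\zero_2)\ \flash\ \flash\ \inc_2^*\ \inc_1
\]
leads from the initial location to the start node, which belongs to the main part. The location with the loop $\inc_2$ is the \emph{loading location}.

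\begin{lemma}\label{lem:exact}
If $\mach$ halts, then $\prog$ has an ultimately periodic exact run from the initial location and $(0,0,0)$ that enters the main part. Every counter is zero at some point of each period.
\end{lemma}
\begin{proof}
Let $B$ be a common multiple of the values on the periodic run from Lemma~\ref{lem:register}. Load $B$ into counter $2$ and follow that run, with the vector $(V,B/V,0)$ at the nodes. For an instruction $\mul(a,b)$, the number $(B/V)\,b/a$ is an integer. Since $a$ and $b$ are coprime, $a$ divides $B/V$, so $T_2(a,0,b)$ can be run exactly. Each period contains a $\mul$ instruction, and hence all three $\zero$ operations. \qed
\end{proof}

\subsubsection{Two Affine Forms.}
We attach to each location $s$ of the main part two affine forms $V_s(n)$ and $W_s(n)$, which we call the forms of counter $1$ and counter $2$. The form of counter $i$ is $n_i$, with the following exceptions.
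\begin{itemize}
\item Strictly inside a piece $\dec_i\,\inc_i$ or $\dec_i\,\zero_i\,\inc_i$, it is $n_i+1$.
\item Strictly inside $T_i(b,r,a)$ and before the edge $\zero_i$, it is $n_i+bn_3+d$. Here $d$ is the number of decrements since the last visit to the head of the first loop.
\item Strictly inside $T_i(b,r,a)$ and after the edge $\zero_i$, it is $n_i+an_3+d$. Here $d$ is the number of increments until the next visit to the head of the second loop.
\end{itemize}
At the two heads, $d=0$. Finally, in the piece for $\mul(a,b)$, we multiply $W_s$ by $b/a$ at all locations between the edges $\zero_1$ and $\zero_2$. All coefficients lie in $\frac1{30}\nat$.

Let the \emph{factor} $\lambda$ of an edge be $a/b$ for the edge $\zero_1$ in the piece for $\mul(a,b)$, and $1$ for all other edges. For every edge from $s$ to $s'$ with operation $o$, and whenever $n,o(n)\in\nat^3$, we have
\begin{equation}\label{eq:forms}
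V_{s'}(o(n))\le\lambda\,V_s(n)\qquad\text{and}\qquad W_{s'}(o(n))\le\lambda^{-1}\,W_s(n).
\end{equation}
Indeed, increments and decrements preserve the values of both forms, and a $\zero$ operation, apart from the scaling, at most removes a nonnegative term. On an edge $\zero_1$, the first inequality is an equality only if $n_1=0$.

\subsubsection{Averaged Runs.}
Let $m=2^p$, and identify $\{0,1\}^p$ with $C=\mathbb{Z}/m\mathbb{Z}$. An \emph{averaged run} consists of an infinite path $s_0\xrightarrow{o_0}s_1\xrightarrow{o_1}\cdots$ in the main part, vectors $n^{t,j}\in\nat^3$ for $t\in\nat$ and $j\in C$, and choices $j_t\in C$. With $n^t=n^{t,j_t}$, we require for all $t$:
\begin{enumerate}
\item[(A1)] $\frac1m\sum_{j\in C}n^{t+1,j}\le o_t(n^t)$ in every component.
\item[(A2)] The choice $j_t$ minimizes $V_{s_t}(n^{t,j})\cdot W_{s_t}(n^{t,j})$. If $s_t$ lies on an inner loop, then among these minimizers, it minimizes the source counter of the loop.
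\end{enumerate}

\begin{lemma}\label{lem:averaged}
If $\prog$ has an averaged run, then $\mach$ halts.
\end{lemma}
\begin{proof}
Write $V_{t,j}=V_{s_t}(n^{t,j})$ and $V_t=V_{t,j_t}$, and similarly for $W$. Let $\lambda_t$ be the factor of the $t$-th edge. By (A1), $o_t(n^t)\in\nat^3$. The forms are affine and monotone, so (A1) and~\eqref{eq:forms} give
\begin{equation}\label{eq:means}
\frac1m\sum_jV_{t+1,j}\le V_{s_{t+1}}(o_t(n^t))\le\lambda_tV_t,
\qquad
\frac1m\sum_jW_{t+1,j}\le\lambda_t^{-1}W_t .
\end{equation}
By (A2) and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\begin{aligned}
V_{t+1}W_{t+1}
&\le\Big(\prod_jV_{t+1,j}\Big)^{1/m}\Big(\prod_jW_{t+1,j}\Big)^{1/m}\\
&\le\Big(\frac1m\sum_jV_{t+1,j}\Big)\Big(\frac1m\sum_jW_{t+1,j}\Big)\le V_tW_t .
\end{aligned}
\end{equation}
The products are nonnegative and have a common denominator, so they are eventually equal to a constant $E$.

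If $E>0$, then for large $t$, all inequalities in~\eqref{eq:means} and~\eqref{eq:amgm} are equalities. Hence $V_{t+1,j}=\lambda_tV_t$ and $W_{t+1,j}=\lambda_t^{-1}W_t$ for all $j$. If $E=0$, then one of $V_t,W_t$ vanishes at some time. By~\eqref{eq:means}, the same form vanishes at all later times and for all $j$.

In both cases, eventually all $j$ give the same product. From then on, (A2) minimizes the source counter on inner loops. By (A1), this counter falls with every iteration, so the path leaves every inner loop. It therefore begins infinitely many instructions. In the piece $\dec_1\,\inc_1\,\dec_2\,\inc_2$ of each of them, there is a time with $V_t\ge1$ and a time with $W_t\ge1$. This excludes $E=0$.

So $E>0$, and for large $t$ we have $V_{t+1}=\lambda_tV_t$, and counter $1$ of $n^t$ is zero whenever $o_t=\zero_1$. At such an edge, $V_t=bn_3^t+r$ if the edge lies in $T_1(b,r,a)$, and $V_t=1$ if it lies in the piece for $\one$. This value $V_t$ is the value at the beginning of the instruction, so the instruction is enabled. Hence the values $V_t$ at the nodes eventually form a run of the register graph. At the nodes, $W_t$ is a positive integer, so $V_t\le E$. By Lemma~\ref{lem:register}, $\mach$ halts. \qed
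\end{proof}

%-------------------------------------------------------------------------------
\subsection{Counting with Prophecy Values}
%-------------------------------------------------------------------------------

We define a deterministic automaton $\refe$, the \emph{referee}. In round $t$, it reads a letter $x_t$ of the $\forall$-player and a move of the $\exists$-player. A letter is a pair $(\gamma,j)$ of a \emph{command} $\gamma$ and a value $j\in C$. A command is an operation or one of $\call(\drv)$, $\call(\paid)$, $\call(\on)$. Let $\Lambda$ be the set of letters.

The referee has an initial state and two sinks, $\won$ and $\lost$. Every other state has a \emph{guess} $g\in C$ for the value of the next letter, and one of the \emph{roles}
\[
\drv,\quad\store_1,\quad\store_2,\quad\store_3,\quad\paid,\quad\on,\quad\off .
\]
A driver also holds a \emph{request}, which is an edge of $\prog$, and remembers whether the last operation was a decrement. It is \emph{at} the location that its request leaves. A driver \emph{permits} $\call(\paid)$ if the last operation was a decrement, and $\call(\on)$ if it is at the loading location. The \emph{ready} states are $\won$ and the drivers at locations of the main part.

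In round $0$, the letter is ignored. The $\exists$-player either resigns, which leads to $\lost$, or chooses a driver at the initial location. In later rounds, a state with guess $g$ processes the letter $(\gamma,j)$ as follows.
\begin{enumerate}
\item[(R1)] \emph{Wrong guess.} Let $g\ne j$. A driver with $g=j+1$ takes the role $\store_i$ if $\gamma=\inc_i$, and the role $\on$ if $\gamma=\flash$. We call this a \emph{birth}. All other cases lead to $\lost$.
\item[(R2)] \emph{Call.} Let $g=j$ and $\gamma=\call(\rho)$. A state with role $\rho$ moves to $\won$. So does a driver, if $\rho\ne\drv$ and it does not permit the call. All other cases lead to $\lost$.
\item[(R3)] \emph{Operation.} Let $g=j$ and let $\gamma$ be an operation.
\begin{itemize}
\item A driver moves to $\won$ if $\gamma$ is not the label of its request. Otherwise, it becomes a driver at the target of its request.
\item The role $\store_i$ leads to $\lost$ if $\gamma=\zero_i$. If $\gamma=\dec_i$, the $\exists$-player chooses between $\store_i$ and $\paid$. Otherwise, the role is kept.
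\item The roles $\on$ and $\off$ are exchanged, and the role $\paid$ leads to $\lost$.
\end{itemize}
\end{enumerate}
Whenever the new state has a role, the $\exists$-player chooses its guess, and for a driver also its request. Locations have at most four outgoing edges, so her moves can be taken from a set $Y$ that does not depend on $\mach$.

A \emph{strategy for $\refe$} is a function $\sigma\colon(\Lambda\times C)^+\to Y$. An \emph{advice function} is any function $\alpha\colon\Lambda^\omega\to C^\omega$. On the input $x$, the move of round $t$ is obtained by applying $\sigma$ to positions $0,\dots,t$ of $x$ and $\alpha(x)$. The pair $(\sigma,\alpha)$ is \emph{safe} if $\refe$ avoids $\lost$ on every input, and \emph{live} if $\refe$ visits a ready state on every input. We call $\alpha$ \emph{non-counting} if, for all $u\in\Lambda^*$, $a\in\Lambda$, and $v\in\Lambda^\omega$, the first $|u|$ symbols of $\alpha(ua^nv)$ are the same for all large $n$.

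A prophecy induces an advice function, but it does not see the past and so does not know the counter values. The next proof gets around this with a prophecy that announces the next value and is wrong at most once before the first call.

\begin{lemma}\label{lem:yes}
If $\mach$ halts, then there is a safe and live pair whose advice function is induced by a bounded prophecy $c\colon\Lambda^\omega\to C$.
\end{lemma}
\begin{proof}
In a sequence of operations, the \emph{partner} of an $\inc_i$ is the first later $\dec_i$ at which the occurrences of $\inc_i$ and $\dec_i$, counted from that $\inc_i$, balance. Consider the run from Lemma~\ref{lem:exact}, and number its operations from $1$. Every decrement in it is the partner of an increment. The counter is positive between the two, so no $\zero_i$ lies between them, and their distance is bounded. Choose $H$ larger than this bound and larger than the number of operations in the initial part of the run.

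Let $x=(\gamma_0,j_0)(\gamma_1,j_1)\cdots$ be arbitrary. Call a position $t$ \emph{useful} if there is a $T$ with $t<T\le t+H$ such that $\gamma_t,\dots,\gamma_{T-1}$ are operations and one of the following holds:
\begin{itemize}
\item $\gamma_t=\flash$, $\gamma_T=\call(\on)$, and $T-t$ is odd;
\item $\gamma_t=\inc_i$ has its partner at $T-1$, no $\zero_i$ lies between them, and $\gamma_T=\call(\paid)$.
\end{itemize}
Here $T$ is necessarily the first call after $t$. A useful position is \emph{selected} if it is the last useful position before this call. Whether $t$ is selected depends only on the letters at $t,\dots,t+H$. So there is a bounded prophecy with
\[
c(x[t,\infty])=\begin{cases}j_{t+1}+1&\text{if $t+1$ is selected,}\\ j_{t+1}&\text{otherwise.}\end{cases}
\]
The strategy always takes the current prophecy value as its guess. As a driver, it requests the edges of the run from Lemma~\ref{lem:exact}. In the role $\store_i$, it chooses $\paid$ exactly at the partner of the increment at which it was born.

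Let $T\ge1$ be the first position after $0$ with a call, or $\infty$ if there is none. Suppose first that $[1,T)$ contains a useful position. Then it contains exactly one selected position $t$, and all guesses up to $T$ are right except for the guess $j_t+1$ at $t$. Unless the referee has already reached $\won$, it is a driver when it reads $x_t$, and a birth takes place. Since $t$ is useful, the referee has the called role when it reads $x_T$, and it moves to $\won$.

Suppose now that $[1,T)$ contains no useful position. Then all guesses up to $T$ are right. If an operation before $T$ differs from the request, the referee moves to $\won$. Otherwise, it follows the exact run. If $T=\infty$, it never loses and becomes ready. If $T<\infty$, a permitted $\call(\on)$ would make one of the $\flash$ positions $2,3$ useful, and a permitted $\call(\paid)$ would make the increment with partner $T-1$ useful. So the call is $\call(\drv)$ or is not permitted, and the referee moves to $\won$. \qed
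\end{proof}

\begin{lemma}\label{lem:no}
Let $(\sigma,\alpha)$ be safe. If $(\sigma,\alpha)$ is live or $\alpha$ is non-counting, then $\mach$ halts.
\end{lemma}
\begin{proof}
For $w\in\Lambda^+$, each of the $m^{|w|}$ advice sequences leads, under $\sigma$, to a state of $\refe$. The \emph{population} of $w$ is the multiset of these states, without $\lost$. By safety, no population is empty. When $w$ is extended by a letter, each member has $m$ \emph{children}, one for each new advice symbol, some of which may be lost.

Call $w$ \emph{orderly at $s$} if its population does not contain $\won$ and contains at most $m$ drivers, all of which are at $s$ and permit the same calls. Every word of length $1$ is orderly at the initial location. An orderly word has two further properties.
\begin{enumerate}
\item[(i)] For every $j\in C$, exactly one driver has guess $j$. If there were none, the letter $(\call(\drv),j)$ would empty the population. Uniqueness follows because there are at most $m$ drivers.
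\item[(ii)] If the drivers permit $\call(\paid)$, then for every $j\in C$, some member has role $\paid$ and guess $j$. Otherwise, $(\call(\paid),j)$ would empty the population.
\end{enumerate}
Let $n^j(w)\in\nat^3$ count the members with guess $j$ in the roles $\store_1,\store_2,\store_3$. The \emph{$j$-extension} of an orderly word $w$ is $w'=w\,(o,j)$, where $o$ labels the request of the driver with guess $j$. No member moves to $\won$ on this letter, and all new drivers are children of this driver. So $w'$ is orderly at the target of the request. We claim that
\begin{equation}\label{eq:pop}
\sum_{j'\in C}n^{j'}(w')\le m\cdot o(n^j(w)).
\end{equation}
Fix a counter $i$. A new member with role $\store_i$ is a child of one of the $n^j_i(w)$ members with this role and guess $j$, or it comes from a birth. The latter requires $o=\inc_i$, and by (i), it concerns only the children of one driver. If $o=\zero_i$, there are no new members with role $\store_i$. If $o=\dec_i$, then by (ii) applied to $w'$, at least $m$ of the $m\,n_i^j(w)$ children have the role $\paid$. This proves~\eqref{eq:pop}.

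Starting from any letter, we build an infinite word by repeated extensions. In the initial part, we take $j=0$. In the main part, we choose $j$ by rule (A2), applied to the vectors $n^j(w)$. If this process reaches the main part, then by~\eqref{eq:pop} it yields an averaged run, and $\mach$ halts by Lemma~\ref{lem:averaged}.

Otherwise, the word is $ua^\omega$, where $|u|=4$ and $a=(\inc_2,0)$. No population along this word contains a ready state, so $(\sigma,\alpha)$ is not live. For $t\ge4$, consider the input
\[
u\,a^{t-4}\,(\call(\on),0)\,a^\omega .
\]
The call is at position $t$, and the drivers permit it. By safety, the advice $\alpha$ must lead to the role $\on$ just before this call. This requires a birth at a $\flash$ position $b\in\{2,3\}$ such that $t-b$ is odd. The position $b$ is determined by the first four advice symbols. These symbols therefore differ for $t$ and $t+1$, for every $t\ge4$, and $\alpha$ is not non-counting. This contradicts the hypothesis. \qed
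\end{proof}

%-------------------------------------------------------------------------------
\subsection{From the Referee to HyperLTL}
%-------------------------------------------------------------------------------

It remains to take away the advantage of the lookahead. We delay the moves of the $\exists$-player, and we force her to spend the first prophecy values on a key.

\begin{proof}[of Theorem~\ref{thm:main}]
Extend each letter by an \emph{index} in $\{0,\dots,k,-\}$ and a \emph{key} in $C^{k+1}$, and extend each move by a key. The referee $\refe_k$ expects the indices $0,1,\dots,k,-,-,\dots$. Unless it has already lost, it moves to $\won$ on the first unexpected index. Subject to this, it works as follows. It ignores the moves before round $k$. It moves to $\lost$ if the key of the move in round $k$ differs from the key of letter $k+1$. Otherwise, it runs $\refe$ on the original components, with round $k+1$ as round $0$ of $\refe$.

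The transition system has inputs $x$ for the letters and further inputs for the moves. Superfluous valuations are treated as duplicates of other ones. The system runs $\refe_k$, using the move input of time $t-k$ in round $t$. It outputs $\err$ in $\lost$ and $\ready$ in the ready states. A strategy for $\Phi_\G$ or $\Phi_\F$ has to copy $x$. With lookahead $k$, it chooses the move of round $t$ from the annotated positions $0,\dots,t$.

For Claim~2, we extend the prophecy of Lemma~\ref{lem:yes}. At a position with index $i\in\{0,\dots,k\}$, it returns digit $i$ of the key that lies $k+1-i$ positions ahead. At a position with index $-$, it applies $c$ to the $\Lambda$-components. This prophecy is bounded. As long as the indices are as expected, the $\exists$-player names the right key and then plays as in Lemma~\ref{lem:yes}.

For Claim~1, the first $p$ variables transmit the key in the same way, and at index $-$, they give the value of the next letter. The extra variable tells whether the next command is $\zero_1$. In round $0$ of $\refe$, the $\exists$-player thus guesses right and requests an initial edge whose label differs from the next command. Her driver permits no call, so the next letter leads to $\won$.

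For Claim~3, take any $(p,k)$-proof of one of the two formulas. We consider only universal traces that have the expected indices, begin with $k+1$ fixed letters, and always carry the resigning move with key $0$. On these traces, the key named in round $k$ depends only on the first $k+1$ prophecy values. There are $m^{k+1}$ such sequences of values, and each of the $m^{k+1}$ keys must be named for one of them. Hence exactly one sequence names the key $0$.

For $y\in\Lambda^\omega$, let $\hat y$ be the trace of this form that continues with $y$, with all further keys equal to $0$. Its outputs do not depend on $y$ and are eventually constant. By the previous paragraph, its first $k+1$ annotated positions do not depend on $y$ either. The remaining moves therefore define a strategy $\sigma$ for $\refe$, and the remaining prophecy values define $\alpha(y)$. The pair $(\sigma,\alpha)$ is safe. It is live if we started from a proof of $\Phi_\F$, and $\alpha$ is non-counting if we started from an LTL proof. In either case, $\mach$ halts by Lemma~\ref{lem:no}. \qed
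\end{proof}

\begin{corollary}[Undecidability]\label{cor:undec}
Fix $p\ge1$ and $k\ge0$. The following questions about a given transition system are $\Sigma^0_1$-complete: whether $\Phi_\G$ has a bounded $(p,k)$-proof, whether $\Phi_\G$ has an LTL $(p,k)$-proof, and whether $\Phi_\F$ has a regular $(p,k)$-proof. In each of the three cases, no algorithm computes the least number of variables in a proof with lookahead $k$, even when it is given some such proof.
\end{corollary}

\begin{corollary}[Generalized Noninterference]
Fix $p\ge1$ and $k\ge0$. For a suitable fixed tuple $o$ of outputs, it is $\Sigma^0_1$-complete whether GNI has an LTL $(p,k)$-proof on a given system. The problem remains hard on systems on which GNI has a bounded $(p+1,k)$-proof.
\end{corollary}
\begin{proof}
Add inputs $h$ and $e$ to the system of Theorem~\ref{thm:main}, and run the referee only if $h$ holds at time $0$. Replace the outputs by a tuple $o$ that shows, at time $t+1$, the input $x$ of time $t$ and one flag. The flag is set if $e$ held at time $t$, or if the referee is running and has lost by the end of round $t$.

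The proofs for Claims~1 and~2 refer only to the letters $x$, and we apply them to $\pi'$. The trace $\pi''$ copies $h$ from $\pi$ and $x$ from $\pi'$, and it uses the moves of the given proof. At time $t$, it sets $e$ to the flag that $\pi'$ will show at time $t+1$, which is determined by the inputs of $\pi'$ so far. The referee of $\pi''$ never loses, so the outputs agree.

Conversely, take an LTL $(p,k)$-proof of GNI. Fix a trace $\pi$ with constant inputs in which $h$ and $e$ hold. This trace is constant from time $1$ on. Let $\pi'$ have the inputs used for Claim~3, with $h$ and $e$ always false. Its flag is never set. So $\pi''$ must run the referee on the same letters without losing. The outputs of $\pi'$ merely repeat the previous letter, so the resulting advice function is again non-counting. The argument for Claim~3 shows that $\mach$ halts. \qed
\end{proof}

\begin{remark}\label{rem:moore}
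Theorem~\ref{thm:main} and Corollary~\ref{cor:undec} have a version for the strategies without lookahead of~\cite{cfst}, which see only the positions before $t$ at time $t$. Take the system for $k=0$, let it ignore its first input, and replace $x_\pi=x_{\pi'}$ by $x_\pi=\X x_{\pi'}$ in both formulas. The move of round $t$ is then supplied at time $t+1$ and again depends on positions $0,\dots,t$, so the same proof applies.
\end{remark}

%===============================================================================
\section{Model Checking with Growing Lookahead}
\label{sec:lookahead}
%===============================================================================

We now let the lookahead depend on the instance. Let $\Phi$ be a $\forall^*\exists^*$ formula with body $\varphi$ and $\ell$ existential quantifiers. The product of $\ell$ copies of $\tsys$ with a B\"uchi automaton for $\varphi$ is a nondeterministic B\"uchi automaton $\aut$ over $\Sigma$, whose transitions guess the inputs of the existential traces. Let $N\ge2$ bound its number of states; we can take $N=|\tsys|^\ell\cdot2^{O(|\varphi|)}$. The system satisfies $\Phi$ if and only if $\aut$ accepts all tuples of universal traces. To obtain a proof, it suffices to construct an accepting run online.

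A single variable can carry a long message if the message is spread over many positions. Since a prophecy does not know the current time, the message boundaries must be defined from the future alone.

\begin{lemma}[Markers]\label{lem:markers}
For every $L\ge2$, there is an $\omega$-regular set $M\subseteq\Sigma^\omega$ with the following properties, where $i$ is called a \emph{marker} of $x$ if $x[i,\infty]\in M$.
\begin{enumerate}
\item Distinct markers of a word are at least $L$ apart.
\item Words without a marker in $[L,3L)$ are determined by their first $5L$ letters.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{window} of position $i$ is $x[i,i+2L)$. Call $i$ \emph{irregular} if its window has no period less than $L$. Two irregular positions at distance less than $L$ have different windows. A \emph{candidate} is an irregular position $i$ whose window is lexicographically smaller than the windows of all irregular positions in $(i,i+L)$. An \emph{anchor} is a candidate $i$ with no candidate in $(i,i+L)$. Anchors are at least $L$ apart.

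From an irregular position that is not a candidate, we can move right to an irregular position with a smaller window. From a candidate that is not an anchor, we can move right to a candidate with a larger window. There are finitely many windows, so every irregular position has an anchor at or after it.

Let $i$ be a marker if there is an anchor strictly after $i$ and the distance to the first such anchor is divisible by $L$. This is an $\omega$-regular property of $x[i,\infty]$. Two markers $i<i'$ either have the same next anchor, or the next anchor of $i$ lies in $[i+L,i']$. This proves the first claim.

Suppose that there is an anchor at a position $\ge3L$, and let $a$ be the first anchor after $L$. If $a\ge2L$, the position in $[L,2L)$ that is congruent to $a$ modulo $L$ is a marker. Otherwise, let $a'$ be the anchor after $a$. Then the position in $[a,a+L)$ that is congruent to $a'$ is a marker. Hence a word without a marker in $[L,3L)$ has no irregular position $\ge3L$.

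In such a word, consider two consecutive windows at positions $\ge3L$, with least periods $d,d'<L$. They overlap in $2L-1\ge d+d'$ letters. By the theorem of Fine and Wilf~\cite{fw}, the overlap has period $\gcd(d,d')$. Both windows inherit this period, so $d=d'$. Thus $x[3L,\infty]$ repeats with the least period of $x[3L,5L)$, which proves the second claim. \qed
\end{proof}

\begin{theorem}[One Regular Prophecy with Lookahead]\label{thm:one}
If $\tsys$ satisfies the $\forall^*\exists^*$ formula $\Phi$, then $\Phi$ has a regular $(1,k)$-proof on $\tsys$ with $k=O(N\log N)$.
\end{theorem}
\begin{proof}
Let $Z(y)$ be the set of states from which $\aut$ accepts $y$. For $q\in Z(y)$, let $\delta(q,y)$ be the earliest time at which an accepting run from $q$ on $y$ visits an accepting state. Fix an order on the states. The \emph{canonical successor} of $q$ is the first successor $q'\in Z(y[1,\infty])$ of $q$ on the first letter of $y$ that minimizes $\delta(q',y[1,\infty])$. Iteration gives the \emph{canonical run}. It is accepting, because $\delta$ falls at every step from a non-accepting state. The set $Z(y)$ and the canonical successor are definable in monadic second-order logic on $y$.

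Put $b=N(\lceil\log_2N\rceil+2)$ and $L=2b+3$, and take the markers of Lemma~\ref{lem:markers}. The \emph{message} of $y$ lists $Z(y)$. If $y$ has a marker in $[L,3L)$, let $d$ be the first one. The message then also lists, for each $q\in Z(y)$, the state of the canonical run from $q$ at time $d$, and whether this run visits an accepting state at one of the times $1,\dots,d$. The message fits into $b$ bits $\beta_1,\dots,\beta_b$. Its \emph{codeword} is
\[
0\beta_1\,0\beta_2\cdots0\beta_b\,011,
\]
which has length $L$.

For each marker $i$ of $x$, the prophecy writes the codeword of $x[i,\infty]$ on the positions $i-L+1,\dots,i$, as far as they exist. It writes $0$ everywhere else. These intervals are disjoint, and the bit at position $t$ is an $\omega$-regular property of $x[t,\infty]$. A position $i\ge1$ is a marker exactly if the bits at $i-1$ and $i$ are both $1$.

Let $k=5L$. The strategy works in phases that begin at times $0=t_0<t_1<\cdots$. At time $t_r$, its run is in a state of $Z(x[t_r,\infty])$, and it looks for the first marker $t_{r+1}$ in $[t_r+L,t_r+3L)$. If there is none, it knows all of $x$ by Lemma~\ref{lem:markers} and follows an accepting run.

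Otherwise, it knows the letters $x[t_r,t_{r+1})$. For $r=0$, it reads $Z(x[t_1,\infty])$ from the codeword that ends at $t_1$, and follows any path into this set. For $r\ge1$, it reads the codeword that ends at $t_r$. It follows a path that ends in the same state as the canonical run, and that visits an accepting state if the canonical run does. If there are infinitely many phases, the run agrees at all times $t_1,t_2,\dots$ with one canonical run, and it visits an accepting state in every phase in which that run does. It is therefore accepting. \qed
\end{proof}

In particular, the existence of a regular $(1,k)$-proof for \emph{some} $k$ is equivalent to $\tsys\models\Phi$ and hence decidable. The bound on $k$ is optimal up to the logarithmic factor.

\begin{proposition}
There are a fixed $\forall\exists$ formula and, for every $w\ge1$, a system with $O(w)$ states that satisfies it, such that every $(1,k)$-proof has $k\ge w/2$.
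\end{proposition}
\begin{proof}
The system has an input bit $b$ and a two-bit input $a$. If $b$ holds at time $0$, it stores the first value of $a$. At time $w$, it shows this value on the output $o$ and raises the output $v$. In all other cases, the outputs are false. The system satisfies
\[
\forall\pi.\,\exists\pi'.\ b_{\pi'}\wedge\G(v_{\pi'}\to o_{\pi'}=a_\pi).
\]
Suppose there is a $(1,k)$-proof with $2k<w$. Consider the $4^{k+1}$ traces on which $b$ is always false and $a$ is zero outside the positions $w,\dots,w+k$. All their suffixes are traces as well. On the suffix from $i\le k$, the strategy recovers the value of $a$ at $w+i$ from the annotated positions $i,\dots,i+k$. The letters at positions $0,\dots,2k$ are the same on all these traces. So the $2k+1$ prophecy bits at these positions distinguish $4^{k+1}$ traces, which is impossible. \qed
\end{proof}

%===============================================================================
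\section{Conclusions}
%===============================================================================

Strategies for given prophecies can be synthesized, and so can complete sets of regular prophecies. We have shown that prophecies cannot be synthesized under a fixed positive budget of variables and a fixed lookahead: the search for a proof is a semi-decision procedure that cannot be made to terminate. For LTL prophecies, this holds already for GNI. For regular prophecies, a lookahead of $O(N\log N)$ removes the obstacle and reduces the budget to a single variable.

Two cases remain open. Our reduction for regular prophecies uses an eventuality, and we do not know whether the problem is decidable for regular prophecies and safety bodies. We also do not know whether it is decidable if one LTL prophecy suffices with some finite lookahead.

\end{document}
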